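# The search for optimal Lagrange multipliers with pseudo-polynomial subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chandru and Trick asserted that a Lagrangean dual can be solved in pseudo-polynomial time whenever its subproblem can. We show that, for 0–1 subproblems and the standard meaning of pseudo-polynomial, this is true if and only if P = NP. We then determine what can be saved. Suppose the subproblem is solvable in time $W^\alpha$ for integer objective coefficients of magnitude $W$, ignoring polynomial factors. With a fixed number $m$ of multipliers and integer data of magnitude $U$, the dual can be solved exactly in time $U^{\alpha(m+1)}$. For all positive integers $\alpha$ and $m$, this exponent is best possible under the strong exponential time hypothesis (SETH).

Independent random perturbation of the costs removes $m$ from the exponent of $U$. If the data, the cost densities and the optimal multipliers are polynomially bounded, then for every fixed $\varepsilon>0$ the dual is solved exactly, with high probability, in time $2^{(1+\varepsilon)m}$ times a polynomial. Under randomized SETH, no base smaller than 2 works for all pseudo-polynomial subproblems, even if the right-hand sides are also perturbed.

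**Keywords:** Lagrangean relaxation, pseudo-polynomial algorithms, optimization and separation, lower bounds, smoothed analysis.

## 1. Introduction

A Lagrangean relaxation is useful only if its subproblem can be solved repeatedly. Often the subproblem is NP-hard but yields to dynamic programming when its coefficients are small. However, small data do not guarantee small coefficients in the subproblem. Its objective depends on the multipliers, and these can have exponentially large denominators.

Chandru and Trick [1] used the equivalence of optimization and separation [2] to reduce the Lagrangean dual to its subproblem in polynomial time. Their Proposition 3.3, given without a separate proof, says that pseudo-polynomial algorithms carry over as well. This is correct when the subproblem algorithm is polynomial in the *binary* length of the objective, as it is in their generalized assignment example. But many pseudo-polynomial algorithms tabulate objective values, and for these the reduction may take exponential time.

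In this paper we show that no other reduction can establish the proposition unless P = NP, and we obtain matching upper and lower bounds on the loss. The subproblems considered are 0–1 problems, and the dual is always to be solved exactly.

The closest hardness result known to us is that of Chen and Zhu [3], who show that membership in a knapsack polytope is NP-complete. This does not contradict the proposition, because membership is polynomial when the knapsack weights are small. Dokka *et al.* [4] study NP-hardness and pseudo-polynomial solvability of the surrogate dual. Agarwala and Fernández-Baca [5] treat a fixed number of multipliers when the subproblem is strongly polynomial. Conditional lower bounds on pseudo-polynomial exponents are known for subset sum [6] and integer programming [7]. Finally, Beier and Vöcking [8] and Röglin and Teng [9] show that pseudo-polynomial 0–1 problems become tractable when their costs are randomly perturbed. Their theorems do not cover the Lagrangean dual, where the multipliers depend on the random costs and tend to create ties.

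Section 2 fixes the model. Section 3 gives a short counterexample and the correct form of the proposition. In Section 4 we give a reduction whose subproblems have coefficients of order $U^{m+1}$, and in Section 5 we construct subproblems for which the resulting exponent is optimal under SETH. Section 6 treats random costs with bounded multipliers, where the same construction again gives a matching conditional lower bound.

## 2. Preliminaries

### 2.1. *Lagrangean relaxation*

Let $X\subseteq\{0,1\}^n$ be non-empty and let $A$ have $m\ge1$ rows. Relaxing the explicit constraints of $\max\{cx:Ax\le b,\ x\in X\}$ gives

$$\mathcal L(u)=\max_{x\in X}\{cx+u(b-Ax)\},\qquad d=\inf_{u\ge0}\mathcal L(u).\tag{D}$$

To *solve* (D) is to find $d$ and, if $d>-\infty$, an optimal $u$. Linear programming duality gives the familiar identity [10]

$$d=\max\{cx:Ax\le b,\ x\in\operatorname{conv}X\}.\tag{PLP}$$

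Write $\mathbf 1$ for a vector of ones. If $\hat x\in\operatorname{conv}X$ satisfies $b-A\hat x\ge\rho\mathbf 1$ with $\rho>0$, then every optimal $u$ has $d\ge c\hat x+\rho\sum_i u_i$. Hence

$$\sum_i u_i\le\|c\|_1/\rho.\tag{1}$$

We use the ellipsoid method in the following form [1, Theorem 3.2; 2, Theorem 6.4.9]. For rational data, $\mathcal L$ can be minimized exactly over $u\ge0$, or over a box $[0,M]^m$, in polynomial time with an oracle for the subproblem. The oracle is called only at points of that domain, and these points have polynomial encoding length.

### 2.2. *Pseudo-polynomial families*

A *family* is a collection of sets $X$, each given by a description of length $L\ge n$. Numbers in this description are counted in unary. The notation $O^*(\cdot)$ suppresses factors polynomial in $L$ and in the binary length of the remaining data.

A family has *exponent* $\alpha$ if a maximizer of $wx$ over $X$ can be found in time $O^*(W^\alpha)$ for every integer vector $w$, where $W=\max\{1,\|w\|_\infty\}$. Thus the subproblem is pseudo-polynomial, in the usual sense [11], exactly when the family has some exponent. Except in Section 6 and Lemma 5.3, the data $A,b,c$ are integral, with entries of absolute value at most $U\ge1$.

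Our quantitative lower bounds use the following hypothesis.

**(H)** There is no $\varepsilon>0$ for which a bounded-error randomized algorithm decides satisfiability of Boolean circuits with $N$ inputs in time $2^{(1-\varepsilon)N}$ times a polynomial in the circuit size.

Since formulas in conjunctive normal form are circuits, (H) follows from the randomized form of SETH [12]. For worst-case bounds on deterministic algorithms, the deterministic form suffices.

## 3. Pseudo-polynomial time is not preserved

For an integer matrix $B$ and an integer vector $g$, define the *lexicographic knapsack*

$$X(B,g)=\{x\in\{0,1\}^n:Bx\le_{\rm lex}g\}.$$

This is an aggregation of the equations $Bx=g$ (cf. Kannan [13]) in which the large aggregation weights are never written down. The usual dynamic program over profits [14] applies to it.

**Lemma 3.1.** *Lexicographic knapsacks have exponent 1.*

**Proof:** For $0\le i\le n$ and each integer $v$ with $|v|\le nW$, let $F(i,v)$ be the lexicographically least $Bx$ among 0–1 vectors supported on the first $i$ coordinates with $wx=v$. If there are none, put $F(i,v)=\infty$. Lexicographic order is invariant under translation, so

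$$F(i,v)=\min\nolimits_{\rm lex}\{F(i-1,v),\ F(i-1,v-w_i)+B_i\},$$

where $B_i$ is column $i$. The optimal value is the largest $v$ with $F(n,v)\le_{\rm lex}g$, and a maximizer is recovered from the table. □

It follows that every 0–1 program has an exact Lagrangean relaxation with a pseudo-polynomial subproblem.

**Theorem 3.2.** *Suppose $X(B,g)\ne\emptyset$. For every $c$, the Lagrangean dual obtained by relaxing $Bx\ge g$ over $X(B,g)$ has value $\max\{cx:Bx=g,\ x\in\{0,1\}^n\}$.*

**Proof:** Let $y=\sum_t\lambda_tx^t$ be a convex combination of points of $X(B,g)$, with all $\lambda_t>0$. Each $Bx^t-g$ is lexicographically non-positive. If one of them is non-zero, then $By-g$ is lexicographically negative and so has a negative entry. Thus $By\ge g$ holds exactly when $Bx^t=g$ for all $t$. Now apply (PLP). □

**Corollary 3.3.** *For lexicographic knapsacks with entries in $\{0,\dots,4\}$, it is NP-hard to decide whether $\frac12\mathbf 1\in\operatorname{conv}X$. Computing $d$ is NP-hard even with $c=\mathbf 1$ and relaxed constraints $2x_i\le1$. Proposition 3.3 of [1] holds for all 0–1 families if and only if P = NP.*

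**Proof:** Satisfiability of constraints of the form "exactly two of these four variables are true" is NP-complete by Schaefer's theorem [15]. Write an instance as $Bx=g$, where $B\ge0$ has row sums 4 and $g=2\cdot\mathbf 1$. If $x$ is a solution, so is $\mathbf 1-x$, and hence $\frac12\mathbf 1\in\operatorname{conv}X(B,g)$. The converse follows from the proof of Theorem 3.2. By (PLP), the stated dual has value $n/2$ exactly in this case. Together with Lemma 3.1, this shows that the proposition implies P = NP.

Conversely, take a pseudo-polynomial family. A point $x\in\{0,1\}^n$ is the unique maximizer of the objective $2x-\mathbf 1$ over the cube, so membership in $X$ can be tested in time polynomial in $L$. If P = NP, any objective can then be maximized over $X$ in time $O^*(1)$, and the ellipsoid method solves (D) in time $O^*(1)$. □

The next theorem identifies the hypothesis that the proposition needs. Call a family *extensible* if it contains $X\times\{0,1\}^k$ whenever it contains $X$, with a description computable in time polynomial in $L$ and $k$. The proof uses the classical device of splitting coefficients into binary digits (cf. Itai [16]).

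**Theorem 3.4.** *For an extensible family, (D) has a pseudo-polynomial algorithm if and only if the subproblem is solvable in time polynomial in $L$ and $\log W$.*

**Proof:** Sufficiency follows from the ellipsoid method. For necessity, write $w=\sum_{j=0}^{\ell-1}2^jw^j$ with $w^j\in\{0,\pm1\}^n$. Put $t_0=0$. Let each of $t_1,\dots,t_\ell$ stand for a sum of $n$ new 0–1 variables minus a sum of $n$ others. Maximize $t_\ell$, relaxing the equations

$$2t_{j+1}=t_j+w^jx\qquad(0\le j<\ell)$$

as pairs of inequalities. All these data have magnitude at most 2.

In (PLP), the $t_j$ range independently over $[-n,n]$ before the equations are imposed. For each $x\in\operatorname{conv}X$, the equations have a unique solution. It lies in this range and has $t_\ell=2^{-\ell}wx$. Hence $2^\ell d=\max_{x\in X}wx$. To obtain a maximizer, apply this to $2^nw+(1,2,\dots,2^{n-1})$ and reduce the optimal value modulo $2^n$. □

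## 4. A reduction with small coefficients

We now ask how small the objectives passed to the subproblem can be kept. We shall query only multipliers whose denominators are about as small as those of a basic solution. The method is a cutting-plane search among lattice points, in the spirit of Oertel *et al.* [17].

Two published results are needed. An integer linear program in $k$ variables can be solved in time $k^{O(k)}$ times a polynomial in its encoding length [18]. A closed halfspace containing the centroid of a convex body contains at least $1/e$ of its volume [19]. The following greedy construction is also standard (cf. Betke and Henk [20]).

**Lemma 4.1.** *Let $T\subset\mathbb Z^k$ be finite and affinely span $\mathbb R^k$. With $2k+1$ linear optimizations over $T$, one can find a simplex with vertices in $T$ and volume at least $\operatorname{vol}(\operatorname{conv}T)/(2^kk!)$.*

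**Proof:** Choose $y^0\in T$. For $i=1,\dots,k$, take $f_i\ne0$ orthogonal to all $y^j-y^0$ with $j<i$. Choose $y^i\in T$ to maximize $|f_i(y^i-y^0)|$, and call the maximum $\lambda_i>0$.

Let $F$ have rows $f_i$ and let $Y$ have columns $y^i-y^0$. Then $FY$ is triangular, so $|\det F||\det Y|=\prod_i\lambda_i$. The parallelepiped $\{y:|f_i(y-y^0)|\le\lambda_i\text{ for all }i\}$ contains $T$ and has volume $2^k|\det Y|$. The simplex has volume $|\det Y|/k!$. □

**Theorem 4.2.** *Problem (D) can be solved in time $O^*((2m)^{O(m)})$ with a subproblem oracle that is called only on integer objectives of magnitude at most $(2mn)^{O(m)}U^{m+1}$. In particular, for a family of exponent $\alpha$ and fixed $m$, it can be solved in time $O^*(U^{\alpha(m+1)})$.*

**Proof:** Put $D=(n+1)U$ and $H=(m+1)!\,D^m$. A finite $d$ exceeds $-D$. Call $(t,\pi,v)\in\mathbb Z\times\mathbb Z^m\times\mathbb Z$ *valid* if $t\ge1$, $\pi\ge0$ and $\mathcal L(\pi/t)\le v/t$. Its *ratio* is $v/t$.

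We first show that the box

$$1\le t\le H,\qquad 0\le\pi_i\le H,\qquad |v|\le HD\tag{2}$$

contains a valid triple $y^*$ of ratio $\max\{d,-D\}$. If $d$ is finite, apply Cramer's rule to an optimal vertex of

$$\{(u,\eta):u\ge0,\ \eta-u(b-Ax)\ge cx\text{ for all }x\in X\}.$$

The column of $\eta$ has entries 0 and 1, and all other data have magnitude at most $D$. This gives (2).

If $d=-\infty$, the polyhedron $\{u\ge0:u(b-Ax)\le-1\text{ for all }x\in X\}$ is non-empty. Clearing the denominator of one of its vertices gives an integer point $\pi$ in it with $\pi_i\le m!\,D^{m-1}$. We may then take $y^*=(1,2D\pi,-D)$.

The algorithm maintains a system of inequalities, initially (2), in variables $(t',\pi',v')$. Let $T$ be its set of integer solutions. While $T\ne\emptyset$, it performs the following steps.

1. Compute the affine hull of $T$, of dimension $k$, and choose $k$ coordinates on which this hull projects bijectively. Keep these coordinates as long as $k$ is unchanged, and measure volumes in them.
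2. Obtain $y^0,\dots,y^k\in T$ from Lemma 4.1 and put $(t,\pi,v)=\sum_iy^i$. Find a maximizer $x\in X$ of $(tc-\pi A)x$.
3. If $v<t\,cx+\pi(b-Ax)$, add the inequality $v'\ge t'cx+\pi'(b-Ax)$. Otherwise the triple is valid: record it and add $tv'-vt'\le-1$.

The point $y^*$ can be removed only by an inequality of the second kind, and only when the recorded ratio is at most $\max\{d,-D\}$. On termination, take the recorded triple of least ratio. If that ratio is at most $-D$, then $d=-\infty$. Otherwise it equals $d$, and $\pi/t$ is optimal.

In each round, the centroid of the simplex violates the new inequality. So either the dimension drops, or $T$ becomes empty, or $\operatorname{conv}T$ loses at least a fraction $1/(e2^kk!)$ of its volume. While the dimension is $k$, this volume lies between $1/k!$ and $(2HD)^k$. Since $k\le m+2$, there are $(2m)^{O(m)}\log D$ rounds.

Each round, including the computation of the affine hull, solves $O(m)$ integer programs in $m+2$ variables. The objective in Step 2 has magnitude at most $(m+1)(m+3)HU$. □

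## 5. Hiding a circuit behind a facet

We now construct subproblems for which Theorem 4.2 cannot be improved. The satisfying assignments of a circuit are placed just beyond a large facet of an easy polytope. An objective with small coefficients can prefer only a few of these points to the whole polytope. Yet any one of them changes the convex hull over the entire interior of the facet.

Fix a positive integer $\alpha$, and let $s\ge6$ be the least even integer with $\binom{s}{s/2}\ge2^\alpha$. Fix an injective encoding of $\{0,1\}^\alpha$ by words of length $s$ having $s/2$ ones.

Let $\Phi$ be a circuit with $N=\alpha r$ inputs, where $r\ge2$. Divide $n=sr$ coordinates into consecutive blocks $I_0,\dots,I_{r-1}$ of size $s$, and define

$$\sigma_j(x)=\sum_{i\in I_j}x_i-\frac s2,\qquad h(x)=\sum_{j=0}^{r-1}2^j\sigma_j(x).$$

Let $a$ be the coefficient vector of $h$, so that $a_i=2^j$ for $i\in I_j$.

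Encoding assignments block by block gives a set $Z\subset\{0,1\}^n$ of size $2^N$, on which every $\sigma_j$ vanishes. Let $S\subseteq Z$ encode the satisfying assignments, and put

$$X_0=\{x\in\{0,1\}^n:h(x)\le-1\},\qquad X_\Phi=X_0\cup S.$$

The sets $X_\Phi$, described by their circuits, form a family $\mathcal X_\alpha$. We need three lemmas about it.

**Lemma 5.1.** *The family $\mathcal X_\alpha$ has exponent $\alpha$.*

**Proof:** We first maximize $wx$ over $X_0$. Define carries by $q_0=0$ and $q_{j+1}=\lfloor(q_j+\sigma_j(x))/2\rfloor$. Then $|q_j|\le s/2$ and $q_r=\lfloor h(x)/2^r\rfloor$. Thus $x\in X_0$ exactly when $q_r<0$. Dynamic programming over the carries finds a maximizer and its value $\mu$ in polynomial time.

Let $Y=\{z\in Z:wz>\mu\}$. We claim that

$$|Y|\le(2W)^\alpha.\tag{3}$$

Let $J$ be the set of blocks on which the members of $Y$ do not all agree. If $J$ is empty, (3) is clear. Call a coordinate *used* if some member of $Y$ has a one there. For $j\in J$, let $\omega_j$ be the least $w_i$ over used coordinates $i\in I_j$.

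Fix $j\in J$, a coordinate $i$ attaining $\omega_j$, and $z\in Y$ with $z_i=1$. Every block $j'\in J$ contains a used coordinate at which $z$ is zero. Indeed, some member of $Y$ differs from $z$ on that block and has the same number of ones there.

Change $z_i$ to zero, and change one such used coordinate to one in each block $j'\in J$ with $j'<j$. The new point has $h\le-2^j+(2^j-1)=-1$. It therefore lies in $X_0$, and its objective value is at most $\mu\le wz-1$. Consequently

$$\omega_j\ge1+\sum_{j'\in J,\ j'<j}\omega_{j'}.$$

Induction gives $2^{|J|-1}\le W$. Hence $|Y|\le2^{\alpha|J|}\le(2W)^\alpha$, proving (3).

The set $Z$ is a Cartesian product, so the best completion of any partial choice of blocks can be computed block by block. Depth-first search therefore lists $Y$ in polynomial time per member. Evaluate $\Phi$ on this list and return its best satisfying member. If there is none, return the maximizer over $X_0$. □

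Let $p$ have entries $\frac12-\frac1s$ on $I_0$ and $\frac12$ elsewhere. Thus $\sigma_0(p)=-1$, all other $\sigma_j(p)$ vanish, and $h(p)=-1$.

**Lemma 5.2.** *If $h(x)=-1$ and $\|x-p\|_\infty\le1/(2s)$, then $x\in\operatorname{conv}X_0$.*

**Proof:** A point of $[0,1]^n$ with integer block sums is a convex combination of 0–1 points with the same block sums. If it also has $h=-1$, it lies in $\operatorname{conv}X_0$.

Write $x-p=y+z$, where $y$ is constant on each block and $z$ has zero block sums. Since $\|2z\|_\infty\le2/s\le1/3$, the observation just made applies to $p+2z$. It remains to treat $p+2y$, because $x$ is the midpoint of these two points.

The block sums $\tau_j$ of $2y$ satisfy $|\tau_j|\le1$ and $\sum_j2^j\tau_j=0$. Put

$$\kappa_j=2^{-j-1}\sum_{i\le j}2^i\tau_i.$$

Then $|\kappa_j|\le1$, $\kappa_{-1}=\kappa_{r-1}=0$, and $\tau_j=2\kappa_j-\kappa_{j-1}$. The last formula expresses $p+2y$ as an affine function of $(\kappa_0,\dots,\kappa_{r-2})\in[-1,1]^{r-1}$.

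At each vertex of this cube, the function gives a block-constant point with $h=-1$ and with integers $\sigma_j$ satisfying $|\sigma_j|\le3\le s/2$. Such a point belongs to $[0,1]^n$ and hence to $\operatorname{conv}X_0$. Convexity completes the proof. □

**Lemma 5.3.** *Let $h(x^\circ)=-1$ and $\|x^\circ-p\|_\infty<1/(2s)$. Consider (D) for $X_\Phi$, and suppose that*

1. *the rows of $A$, together with $a$, are linearly independent;*
2. *$b=Ax^\circ$ and $c=\lambda a+u^\circ A$, where $\lambda$ and all entries of $u^\circ$ are positive;*
3. *no $y\in\mathbb R^n$ with all $\sigma_j(y)=0$ satisfies $Ay=b$.*

*If $\Phi$ is unsatisfiable, then $d=cx^\circ$ and $u^\circ$ is the only optimal multiplier vector. If $\Phi$ is satisfiable, then $d>cx^\circ$ and $u^\circ$ is not optimal.*

**Proof:** By Lemma 5.2, $\operatorname{conv}X_\Phi$ contains a neighbourhood of $x^\circ$ in the hyperplane $h=-1$. In particular, $d\ge cx^\circ$.

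Suppose $d=cx^\circ$, and let $u$ be optimal. Since $b=Ax^\circ$, the point $x^\circ$ maximizes $(c-uA)x$ over $\operatorname{conv}X_\Phi$. This objective must be constant on the neighbourhood, so $c-uA$ is a multiple of $a$. Conditions 1 and 2 now give $u=u^\circ$. Thus, whenever $d=cx^\circ$, the vector $u^\circ$ is the unique optimum.

If $\Phi$ is unsatisfiable, then $x^\circ$ maximizes $ax$ over $\operatorname{conv}X_\Phi$. Hence $\mathcal L(u^\circ)=cx^\circ$, and the first assertion follows.

If $\Phi$ is satisfiable, the maximizers of $ax$ form $\operatorname{conv}S$. Were $u^\circ$ optimal, complementary slackness would give a solution $y$ of (PLP) with $y\in\operatorname{conv}S$ and $Ay=b$. This contradicts condition 3. So $u^\circ$ is not optimal, and therefore $d>cx^\circ$. □

The lemmas give the lower bound matching Theorem 4.2.

**Theorem 5.4.** *Assume (H), and fix positive integers $\alpha,m$ and any $\varepsilon>0$. For the family $\mathcal X_\alpha$, which has exponent $\alpha$, neither the value nor an optimal multiplier vector of duals with $m$ multipliers can be computed in time $O^*(U^{\alpha(m+1)-\varepsilon})$. This holds even when every optimal $u$ satisfies $\sum_i u_i\le2$.*

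**Proof:** Add a bounded number of dummy inputs so that $r=(m+1)\ell$. For $0\le t\le m$, let $G_t$ be the row vector with entries $2^j$ on block $I_{t\ell+j}$, for $0\le j<\ell$, and zeros elsewhere. Then $a=\sum_t2^{t\ell}G_t$.

Let $A$ have rows $-G_0,\dots,-G_{m-1}$, and put $b=Ap$ and $c=G_m$. These data are integral and bounded by $U=s2^\ell$. Lemma 5.3 applies with

$$x^\circ=p,\qquad\lambda=2^{-m\ell},\qquad u^\circ_t=2^{(t-m)\ell}\quad(0\le t<m).$$

Conditions 1 and 2 follow from the formula for $a$ and the disjoint supports of the $G_t$. Condition 3 holds because $G_0y=G_0p+1$ whenever all $\sigma_j(y)$ vanish.

Either output therefore decides satisfiability. The time taken would be

$$O^*(U^{\alpha(m+1)-\varepsilon})=O^*(2^{N-\varepsilon\ell}),\qquad \ell=\frac{N}{\alpha(m+1)},$$

contrary to (H).

Finally, let $\hat x$ have ones on the first $m\ell$ blocks and zeros on the others. It lies in $X_0$ and has slack at least $\beta=(s/2)(2^\ell-1)$ in each relaxed constraint. Since $\|c\|_1=2\beta$, inequality (1) gives $\sum_i u_i\le2$. □

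## 6. Random costs

Theorem 5.4 uses carefully chosen costs. We now allow rational data and suppose that the costs have been randomly perturbed. For an objective $w$ and $\delta>0$, let

$$\mathcal N_\delta(w)=\{x\in X:wx\ge\max_{y\in X}wy-\delta\}.$$

The isolation lemma [8, 21] says that this set is usually a singleton when $w$ is random and $\delta$ is small. Röglin and Teng [9] extend such estimates to several near-optimal solutions. We need a bound in which the affine dimension may grow with the input. It is obtained by classifying simplices according to their centroids.

**Lemma 6.1.** *Let $\gamma\in\mathbb R^n$ have independent entries with densities bounded by $\phi$. For $1\le k\le n$,*

$$\Pr[\dim\mathcal N_\delta(\gamma)\ge k]\le(30n\phi\delta)^k.$$

**Proof:** If the dimension is at least $k$, there are points $x^0,\dots,x^k\in\mathcal N_\delta(\gamma)$ whose restrictions to some set $I$ of $k$ coordinates are affinely independent. No coordinate in $I$ is constant on these points. Their restrictions therefore sum to a vector $z\in\{1,\dots,k\}^I$. The number of pairs $(I,z)$ is $\binom nk k^k\le(en)^k$.

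Fix such a pair and condition on the entries outside $I$. Suppose some vector $\gamma$ with these entries has witnesses $x^0,\dots,x^k$ for the pair. Fix this vector and its witnesses. Let $\gamma'$ be any other such vector, with witnesses $y^0,\dots,y^k$. The centroids $\bar x$ and $\bar y$ agree on $I$. Near-optimality gives

$$\gamma x^i\ge\gamma\bar y-\delta,\qquad\gamma'\bar y\ge\gamma'x^i-\delta.$$

Adding these inequalities, and using the fact that $\gamma'-\gamma$ is supported on $I$, we obtain

$$\xi_i:=2\delta-(\gamma'-\gamma)(x^i-\bar x)\ge0.$$

The $\xi_i$ sum to $\theta=2\delta(k+1)$. Hence the vector

$$\big((\gamma'-\gamma)(x^i-x^0)\big)_{i=1}^k=(\xi_0-\xi_i)_{i=1}^k$$

lies in the simplex with vertices $\theta\mathbf 1,-\theta e_1,\dots,-\theta e_k$, where the $e_i$ are unit vectors. Its volume is

$$\frac{(k+1)\theta^k}{k!}\le(4e\delta)^k,$$

because $k+1\le2^k$ and $(k+1)^k/k!\le e^k$.

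The map from $(\gamma'-\gamma)_I$ to this vector has a non-singular integer matrix. So the possible vectors $\gamma'_I$ also occupy volume at most $(4e\delta)^k$, and have probability at most $(4e\phi\delta)^k$. Sum over $(I,z)$ and use $4e^2<30$. □

We apply the lemma to all multipliers at once. Uniform control of reduced costs is also used in the analysis of branch and bound on random integer programs [22, 23], where $X$ is the whole cube.

**Theorem 6.2.** *Fix a family of exponent $\alpha\ge1$ and $0<\varepsilon\le1$. Let $X$ and a rational matrix $A$ be given, and let $\gamma$ have independent entries with densities bounded by $\phi$. Let $M\ge2$ be a given integer bounding $n,m,\phi$ and the magnitudes of the entries of $A$. Put $\delta=M^{-\lceil24/\varepsilon\rceil}$.*

*Suppose $b$ is rational and $c$ is a rational rounding of $\gamma$ with $\|c-\gamma\|_1\le\delta$ and $\|c\|_\infty\le M$. There is an algorithm that always minimizes $\mathcal L$ exactly over $[0,M]^m$ and, with probability at least $1-M^{-m}$, runs in time*

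$$O^*\big(2^{(1+\varepsilon)m}M^{O(\alpha/\varepsilon)}\big).$$

*In particular, it solves (D) whenever some optimal multiplier vector lies in this box.*

**Proof:** Put $j=\lceil\varepsilon m\rceil\le m$ and $k=m+j$. Take the grid in $[0,M]^m$ of spacing $\delta/M^3$. It has at most $(M^5/\delta)^m$ points.

By Lemma 6.1, the probability that $\dim\mathcal N_{3\delta}(\gamma-u'A)\ge k$ at some grid point $u'$ is at most

$$(M^5/\delta)^m(90M^2\delta)^k\le M^{5m+9k}\delta^j\le M^{23m}\delta^{\varepsilon m}\le M^{-m}.$$

If $k>n$, this event is empty. Suppose from now on that it does not occur.

For each $u\in[0,M]^m$ there is a grid point $u'$ with $\|(u-u')A\|_1\le\delta$. The objectives $c-uA$ and $\gamma-u'A$ then differ by at most $2\delta$ in the 1-norm, so

$$\mathcal N_\delta(c-uA)\subseteq\mathcal N_{3\delta}(\gamma-u'A).$$

A 0–1 set of dimension less than $k$ projects injectively onto fewer than $k$ coordinates. Therefore

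$$|\mathcal N_\delta(c-uA)|\le2^{k-1}\le2^{(1+\varepsilon)m}\quad\text{for all }u\in[0,M]^m.\tag{4}$$

We can now answer the queries of the ellipsoid method. Given $w=c-uA$, put $q=2n/\delta$ and $\hat w=\lfloor qw\rfloor$. Every $x\in X$ satisfies $qwx-n\le\hat wx\le qwx$. Consequently

$$\operatorname*{argmax}_{x\in X}wx\ \subseteq\ \mathcal N_n(\hat w)\ \subseteq\ \mathcal N_\delta(w).$$

List the middle set by depth-first search on the coordinates, and return its best member for $w$. This answer is exact whether or not (4) holds.

To test whether a prefix extends to a member of the list, add $\pm(2n\|\hat w\|_\infty+1)$ to the coefficients of its coordinates, with signs favouring the prefix, and solve the subproblem. This takes $O(n)$ calls per listed point, each with coefficients of magnitude $M^{O(1/\varepsilon)}$. The time bound follows from (4). □

Thus logarithmically many multipliers can be handled in polynomial time, with high probability, when $M$ is polynomial. Inequality (1) supplies the bound on the multipliers whenever there is a point with inverse-polynomial slack.

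Under (H), both the random costs and the bound on the multipliers are needed to make the exponent of $M$ independent of $m$. Theorem 5.4 shows that bounded multipliers alone do not suffice. To see that random costs alone do not suffice, take $r=m\ell$ and relax $G_tx\ge\beta$ for $0\le t<m$, in the notation of that proof. These constraints hold on $S$ and imply $h(x)\ge0$. Whatever the costs, $d$ is then finite exactly when $\Phi$ is satisfiable, and here $2^N$ is of order $U^{\alpha m}$.

It remains to show that the base 2 is necessary.

**Theorem 6.3.** *For every $0<\varepsilon<1$ there is an $\alpha$ with the following property. For each $X_\Phi\in\mathcal X_\alpha$, relax the $m=n-1$ constraints $x_i\le b_i$, $i<n$. There is an explicit box of pairs $(b,c)$, with side lengths depending only on $\varepsilon$, throughout which every optimal $u$ satisfies $\sum_i u_i\le16n$.*

*Draw $(b,c)$ uniformly from this box, rounding within it to polynomially many bits. Under (H), neither $d$ nor an optimal multiplier vector can be found with probability at least $2/3$ in time $O^*(2^{(1-\varepsilon)m})$.*

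**Proof:** Since $\binom{s}{s/2}\ge2^s/(s+1)$, the ratio $s/\alpha$ tends to 1. Choose $\alpha$ so that $(1-\varepsilon)s/\alpha<1$. The box is

$$|b_i-p_i|\le\frac1{4s^2}\ \text{ and }\ 3\le c_i\le4\quad(i<n),\qquad1\le c_n\le2.$$

The point $0\in X_0$ has slack at least $1/4$, so (1) gives the bound on the multipliers.

For any $(b,c)$ in the box, put $x_i^\circ=b_i$ for $i<n$, and determine $x_n^\circ$ from $h(x^\circ)=-1$. Since $\sum_{i<n}a_i/a_n<2s$, we have $\|x^\circ-p\|_\infty<1/(2s)$. Set

$$\lambda=c_n/a_n>0,\qquad u_i^\circ=c_i-c_na_i/a_n\ge1.$$

Conditions 1 and 2 of Lemma 5.3 hold. So does condition 3, because $Ay=b$ implies $\sigma_0(y)\le-1+1/(4s)<0$.

The vectors $x^\circ$ and $u^\circ$ are computable in polynomial time. Hence, for *every* rational pair in the box, either output decides satisfiability. Since $m<sN/\alpha$, sampling a pair and running the supposed algorithm for its allotted time would contradict (H). □

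Theorems 5.4 and 6.3 also have unconditional forms. Suppose $\Phi$ is an arbitrary Boolean function, available only through evaluations. Lemmas 5.1–5.3 remain valid, and a subproblem costs at most $(2W)^\alpha$ evaluations. Solving either dual computes the OR of the $2^N$ values of $\Phi$, which requires $\Omega(2^N)$ evaluations even with bounded error. In this model both lower bounds hold without (H).

## 7. Conclusion

Unless P = NP, a pseudo-polynomial 0–1 subproblem need not give a pseudo-polynomial Lagrangean dual. For a fixed number $m$ of multipliers, an exponent $\alpha$ for the subproblem gives exponent $\alpha(m+1)$ for the dual. With random costs and bounded multipliers, the dependence on $m$ falls to $2^{(1+\varepsilon)m}$. Under (H), neither the exponent nor the base 2 can be improved in general.

Two questions remain. First, the family in Theorem 6.3 depends on $\varepsilon$, so a smaller base may be possible for a fixed exponent such as $\alpha=1$. Second, the families $\mathcal X_\alpha$ were built for the lower bounds. It would be useful to know the best exponents for particular subproblems in common use, beginning with knapsack problems that have large weights and are solved by dynamic programming over profits.
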